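# Sonya: Work- and Depth-Optimal Non-Convex Stochastic Optimization via Effective Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, the cost of finding a stationary point of a composite finite sum when the $n$ components have curvature in $[-\ell_2,\ell_1]$ and their average has curvature in $[-\sigma,L]$. This is the most general setting of Allen-Zhu's Natasha theorem. The optimal number of gradients depends on $\ell_1,\ell_2,L$ only through an *effective smoothness* $\lambda=\min\{L,\ \ell_1/n+\sqrt{\ell_1\ell_2/n}\}$.

One method attains this number together with the optimal number of parallel rounds and the optimal number of proximal steps. It is therefore optimal for every mini-batch size. The bounds contain no logarithms, and all three lower bounds apply to arbitrary randomized algorithms.

## 1 Introduction

This paper concerns the problem

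$$\min_{x\in\mathbb R^d}\Big\{F(x)=\psi(x)+f(x)=\psi(x)+\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1.1}$$

where $\psi$ is proper, closed and convex, and the $f_i$ are smooth and possibly nonconvex. Given $x^\varnothing$ with $F(x^\varnothing)-\inf F\le\Delta$, we look for an *$\varepsilon$-stationary point*, meaning a point with $\operatorname{dist}(0,\partial F(x))\le\varepsilon$.

### 1.1 Four Parameters and Three Resources

We adopt the assumptions of [2, Theorem 2]. For twice differentiable functions they say that

$$-\ell_2I\preceq\nabla^2f_i(x)\preceq\ell_1I,\qquad-\sigma I\preceq\nabla^2f(x)\preceq LI .$$

The case $\ell_1=\ell_2=L$ is the setting of [2, Theorem 1]. We count three resources.

- A *gradient call* returns $f_i(x)$ and $\nabla f_i(x)$.
- A *proximal call* returns $\mathsf{Prox}_{\psi,t}(x)=\arg\min_y\{\psi(y)+\frac1{2t}\|y-x\|^2\}$. This is the only access to $\psi$.
- A *round* is a batch of gradient calls issued together, followed by at most one proximal call.

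### 1.2 Motivations and Remarks

- The parameters can have very different sizes. Shift-and-invert eigenvector computation has $\ell_2\gg\ell_1$ [2]. Mildly nonconvex losses have $\ell_2\ll\ell_1$. Nearly orthogonal data give $L\ll\ell_1$.
- Gradient calls measure total work, and rounds measure parallel time. Proximal calls can dominate both when each one is an expensive projection.

### 1.3 Known Results

We list the coefficient of $\Delta/\varepsilon^2$ in the number of gradient calls.

- Natasha1$^{\rm full}$ [2] has coefficient $n^{2/3}(\ell_1\ell_2\sigma)^{1/3}$ when $\ell_1\ell_2\le n\sigma^2$. Mini-batches of size $b$ multiply it by $b^{1/3}$.
- repeatSVRG [1, 8], as stated in [2], has $\widetilde O\big(n\sigma+\sqrt{n(\ell_1+\ell_2)\sigma}+n^{3/4}(\ell_1\ell_2\sigma^2)^{1/4}\big)$. For $\ell_2\ge\ell_1$, using KatyushaX [4] as its inner solver changes the middle term to $\sqrt{nbL\sigma}$. RapGrad [16] treats $\ell_2=\sigma$.
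- SPIDER, PAGE and ProxSARAH [12, 17, 22] have $\sqrt n$ times the mean-square smoothness. This gives $\sqrt n\,\ell_1$ for $\ell_2\le\ell_1$ and $\sqrt{n\ell_1\ell_2}$ otherwise. Their guarantees use at least order $L\Delta/\varepsilon^2$ rounds.
- For $\psi\equiv0$ and $\ell_2\le\ell_1$, Condat and Richtárik [11] show that PAGE admits a step size of order $1/(\ell_1+\sqrt{n\ell_1\ell_2})$. Their bound involves a Lyapunov value that can far exceed $\Delta$. In terms of $\Delta$ they obtain $\sqrt n\,\ell_1$, as does the recent work [26].
- Accelerated full-gradient methods [8, 15] have $n\sqrt{L\sigma}$ and use $\sqrt{L\sigma}\,\Delta/\varepsilon^2$ rounds.

On the lower-bound side, Zhou and Gu [24] treat linear-span algorithms. They prove $\min\{n^{3/4}\sqrt{L\sigma},\sqrt nL\}$ under mean-square smoothness. For $(\ell_1,\ell_2)=(L,\sigma)$ they prove $\min\{\sqrt{nL\sigma},L\}$ and leave the remaining gap open. Peng, Tang and Jia [21] prove $\sqrt nL$ for all randomized algorithms when $\ell_1=\ell_2=\sigma=L$.

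### 1.4 Our New Results

Define

$$\lambda_0=\frac{\ell_1}n+\sqrt{\frac{\ell_1\ell_2}n},\qquad\lambda=\min\{L,\lambda_0\},\qquad\bar\sigma=\max\Big\{\sigma,\frac{\varepsilon^2}\Delta\Big\},$$

$$T_{\sf grad}=n+\frac{n\Delta}{\varepsilon^2}\min\big\{\lambda,\sqrt{\lambda\bar\sigma}\big\},\qquad T_{\sf round}=\frac{\sqrt{L\bar\sigma}\,\Delta}{\varepsilon^2}.$$

Our method `Sonya` uses $O(T_{\sf grad})$ gradient calls, $O(T_{\sf round})$ rounds and $O(T_{\sf round})$ proximal calls (Theorem 1). None of the three can be reduced, even by spending more of the other two (Theorem 2).

When $\varepsilon^2\le\sigma\Delta$, the optimal coefficient of $\Delta/\varepsilon^2$ is thus

$$\Theta\Big(\min\Big\{\sqrt{n\ell_1\ell_2},\ \ \sqrt{n\ell_1\sigma}+n^{3/4}(\ell_1\ell_2\sigma^2)^{1/4},\ \ n\sqrt{L\sigma}\Big\}\Big).$$

We make three comparisons.

- **With Natasha.** Throughout the range of [2, Theorem 2], we save a factor of order at least $(n\sigma^2/\ell_1\ell_2)^{1/6}$. The additive term $n\log(1/\varepsilon)$ becomes $n$.
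- **Fewer gradients than later methods.** Take $\ell_1=L$ and $\ell_2=\sigma=L/\sqrt n$. The best coefficient in Section 1.3 is $n^{1/3}L$, and ours is $n^{1/4}L$.
- **Fewer rounds, even with symmetric smoothness.** Take $\ell_1=\ell_2=L$ and $\sigma=L/\sqrt n$. Each method above with near-optimal work uses at least $n^{1/4}$ times as many rounds and proximal calls as ours. Full-gradient methods match our rounds but use $n^{1/4}$ times as many gradients.

Our constants are not optimized, and the method needs to know the parameters. The lower bounds concern dimension-free guarantees and use instances of very high dimension.

### 1.5 Our Extensions

**Mini-batch setting.** With at most $b$ gradient calls per round, the optimal number of rounds is

$$\Theta\big(T_{\sf grad}/b+T_{\sf round}\big)\qquad\text{for every }b\ge1 .$$

The upper bound follows by splitting each round of `Sonya` into batches of size $b$. The lower bound follows from Theorem 2(a) and (b).

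**Convex setting.** Both theorems allow $\sigma=0$ and $\ell_2=0$.

### 1.6 Our Techniques

Like [2], we solve a sequence of regularized subproblems. Each is solved only to constant relative accuracy.

- **One epoch.** We run accelerated stochastic descent [14] with the SVRG estimator [13] and Katyusha's retraction towards the snapshot [3]. Acceleration inside an epoch appears in [19].
- **Well-conditioned subproblems.** Here a full gradient is too expensive, so we update the snapshot gradient by the SARAH recursion [20]. Its error only adds a linear term to the next subproblem.
- **Ill-conditioned subproblems.** We accelerate on the Moreau envelope, as in Catalyst [18], with the multilevel estimator of [7, 10]. An extrapolated point may be a poor snapshot. We therefore prepare snapshots for predicted future iterates at all dyadic time scales and interpolate between them.
- **The last step.** Recursive regularization [5, 15] turns a small subproblem gap into a small subgradient.

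For the lower bounds, we replace Nesterov's quadratic chain by a tree with one edge colour per component. Reaching a deep vertex requires its address to be a subsequence of the queried indices. Quadratic shifts that sum to zero then produce any ratio $\ell_1/\ell_2$.

Random embeddings come from [23, 9], products of gates from [9], and direct sums from [12, 24]. Gates on a normalized correlation are used in [21], and quadratic bridges between nonconvex stages in [25].

## 2 Preliminaries

Write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

**Definition 2.1.** A differentiable $g$ is *$(a,b)$-smooth* if $-\frac b2\|x-y\|^2\le D_g(x,y)\le\frac a2\|x-y\|^2$ for all $x,y$.

Throughout, each $f_i$ is $(\ell_1,\ell_2)$-smooth, $f$ is $(L,\sigma)$-smooth, and

$$0\le\sigma\le\min\{L,\ell_2\},\qquad0<L\le\ell_1,\qquad0<\varepsilon^2\le L\Delta .$$

Under the hypotheses of [2] this loses nothing: replace $L$ by $\min\{L,\ell_1\}$ and $\varepsilon^2$ by $\min\{\varepsilon^2,L\Delta\}$. Also, the gradient mapping used in [2] has norm at most $\operatorname{dist}(0,\partial F(x))$, because $\mathsf{Prox}$ is nonexpansive.

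**Definition 2.2.** For $0<\mu\le2L$, a *$\mu$-subproblem* is a function $G=\psi+g$, where $g$ is $f+\frac{\sigma+\mu}2\|\cdot\|^2$ plus an affine function. We put

$$\operatorname{gap}_G(x)=G(x)-\min G,\qquad\nu(\mu)=\frac{\ell_1}\mu+\frac{\ell_1\ell_2}{\mu^2}.$$

Such a $g$ is $\mu$-strongly convex and $4L$-smooth. The minimizer $x^*$ of $G$ satisfies

$$\tfrac\mu2\|x-x^*\|^2\le D_g(x,x^*)\le\operatorname{gap}_G(x).\tag{2.1}$$

The definition of $\lambda_0$ gives

$$\nu(\mu)\le n\lambda_0/\mu\qquad\text{whenever }\mu\ge\lambda_0.\tag{2.2}$$

Let $V(x,y)$ be the variance of $\nabla f_i(x)-\nabla f_i(y)$ for uniform $i\in[n]$. The next bound is a form of [2, Lemma 7.1].

**Lemma 2.3.** For every $\mu$-subproblem, $V(x,y)\le8\mu\,\nu(\mu)\,D_g(x,y)$.

*Proof.* Let $\varphi_i=f_i+\frac{\ell_2}2\|\cdot\|^2$ if $\ell_2\le\ell_1$, and $\varphi_i=\frac{\ell_1}2\|\cdot\|^2-f_i$ otherwise. Let $\varphi$ be their average. Each $\varphi_i$ is convex and $(\ell_1+\ell_2)$-smooth, and replacing $f_i$ by $\varphi_i$ does not change the variance. Hence

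$$V(x,y)\le\mathbb E_i\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2\le2(\ell_1+\ell_2)D_\varphi(x,y).$$

In the first case $D_\varphi\le(1+\ell_2/\mu)D_g$. In the second, $D_\varphi\le\ell_1\|x-y\|^2\le(2\ell_1/\mu)D_g$. ∎

## 3 Our Algorithms

The basic routine receives a $\mu$-subproblem $G$, a snapshot $w\in\operatorname{dom}\psi$, and an estimate $h$ of $\nabla f(w)$.

**Algorithm 1.** `Epoch`$(G,w,h)$

1. Set $K=\lceil23\sqrt{L/\mu}\,\rceil$, $b=\lceil4096\,\nu(\mu)/K\rceil$, $\alpha=\frac{15}{16}$ and $z_0=\bar z_0=w$. Let $\omega_t=\frac{2t}{K(K+1)}$ and $\Omega_t=\omega_1+\dots+\omega_t$.
2. For $t=1,\dots,K$:
   - $r_t=(\Omega_{t-1}\bar z_{t-1}+\omega_tz_{t-1})/\Omega_t$ and $y_t=(1-\alpha)w+\alpha r_t$.
   - Let $I_t$ consist of $b$ independent uniform indices, or let $I_t=[n]$ if $b\ge n$.
   - $\widetilde\nabla_t=h+\frac1{|I_t|}\sum_{i\in I_t}\big(\nabla f_i(y_t)-\nabla f_i(w)\big)+\nabla(g-f)(y_t)$.
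   - $z_t=\arg\min_z\big\{\omega_t\big(\langle\widetilde\nabla_t,z\rangle+\psi(z)\big)+\frac\mu{32}\|z-z_{t-1}\|^2\big\}$.
   - $\bar z_t=(\Omega_{t-1}\bar z_{t-1}+\omega_tz_t)/\Omega_t$.
3. Return $(1-\alpha)w+\alpha\bar z_K$.

**Ill-conditioned subproblems.** For a $\mu$-subproblem $G$ with $\mu\le\lambda$, we use two helpers.

- $\mathsf{Ref}(w,y)$ computes $\nabla f(w)$ and returns `Epoch`$(G+\frac\lambda2\|\cdot-y\|^2,\,w,\,\nabla f(w))$. We write $\mathsf{Ref}^5$ for five successive applications with the same $y$.
- $\mathsf{Grad}(w,y)$ draws $j\ge1$ with probability $2^{-j}$. It sets $w^0=w$ and $w^i=\mathsf{Ref}(w^{i-1},y)$ for $i\le j$, and returns $y-w-2^j(w^j-w^{j-1})$.

For $J$ a power of two, the *dyadic intervals* are obtained from $[0,J]$ by repeated halving, down to length one. The parent of $I$ is denoted $I'$.

**Algorithm 2.** `Lookahead`$(G,w)$

1. Set $R=\sqrt{2\lambda/\mu}$ and $\tau=\frac1{R+1}$. Let $J$ be the least power of two with $J\ge24(R+1)$. Set $x_0=v_0=y_{-1}=w_{[0,J]}=w_{[-1,0]}=w$.
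2. For $k=0,\dots,J$:
   - $y_k=(1-\tau)x_k+\tau v_k$, $\ s_k=y_k-y_{k-1}$, and $w_k=\mathsf{Ref}^5(w_{[k-1,k]},y_k)$.
   - For each dyadic $I=[k,k+l]\ne[0,J]$, longest first, set $w_I=\mathsf{Ref}^5(u,\,y_k+ls_k)$. Here $u=\frac12(w_k+w_{I'})$ if $I$ is the left half of $I'$, and $u=w_{I'}$ otherwise.
   - $\tilde g_k=\mathsf{Grad}(w_k,y_k)$, $\ x_{k+1}=y_k-\tilde g_k$, and $v_{k+1}=v_k-\frac R2\tilde g_k$.
3. Return the average of $w_0,\dots,w_J$.

**The full method.** For a $\mu$-subproblem with $\mu\le L$ and an integer $p\ge1$, define $(w^+,h^+)=\mathsf{Step}(G,w,h,p)$ as follows.

- If $\mu<\lambda_0$, then $w^+=$ `Lookahead`$(G,w)$ and $h^+=\nabla f(w^+)$.
- Otherwise $w^+=$ `Epoch`$(G,w,h)$, and $h^+$ is $h$ plus the average of $\nabla f_i(w^+)-\nabla f_i(w)$ over $\lceil128p\,\nu(\mu)\rceil$ fresh uniform indices.

**Algorithm 3.** `Sonya`$(x^\varnothing,T)$

1. Set $\mu=\bar\sigma$, $p=\lceil\sqrt{n/\nu(\mu)}\,\rceil$ and $x_0=x^\varnothing$. Let $\mu_s=2^s\mu$, and let $S\ge0$ be least with $\mu_S\ge L$.
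2. *Phase one.* For $k=0,\dots,T-1$:
   - If $p$ divides $k$, reset $h_k=\nabla f(x_k)$.
   - Set $G_k=F+\frac{\sigma+\mu}2\|\cdot-x_k\|^2$ and $(x_{k+1},h_{k+1})=\mathsf{Step}(G_k,x_k,h_k,p)$.
3. Draw $k\in\{0,\dots,T-1\}$ uniformly and set $(H_0,u_0,h'_0)=(G_k,x_k,h_k)$.
4. *Phase two.* For $s=0,\dots,S-1$, set $(u_{s+1},h'_{s+1})=\mathsf{Step}(H_s,u_s,h'_s,1)$ and $H_{s+1}=H_s+\frac{\mu_s}2\|\cdot-u_{s+1}\|^2$.
5. Take one proximal gradient step on $H_S$ from $u_S$, with step size $\frac1{4L}$ and with $h'_S$ in place of $\nabla f(u_S)$. Return the result $x^{\sf out}$.

## 4 Upper Bound: Analysis for One Epoch

**Lemma 4.1.** Let $e=h-\nabla f(w)$ and $\widetilde G=G+\langle e,\cdot\rangle$. The output $w^+$ of `Epoch` satisfies

$$\mathbb E\operatorname{gap}_{\widetilde G}(w^+)\le\tfrac18\operatorname{gap}_{\widetilde G}(w).$$

It uses $K$ rounds and $O(\min\{\nu(\mu),nK\})$ gradient calls.

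*Proof.* The cost is $2K\min\{b,n\}$, and $K=O(\nu(\mu))$ because $\nu(\mu)\ge L/\mu\ge\frac12$.

A run on $(G,w,h)$ is identical to a run on $(\widetilde G,w,\nabla f(w))$, so we may assume $e=0$. Let $x^*$ minimize $G$, and put $\zeta_t=\widetilde\nabla_t-\nabla g(y_t)$. The function $\phi(x)=\frac1\alpha g((1-\alpha)w+\alpha x)$ is convex and $4L$-smooth, with $\nabla\phi(r_t)=\nabla g(y_t)$. Let $\phi_t$ be its linearization at $r_t$. Then

$$\begin{aligned}
&\Omega_t\phi(\bar z_t)-\Omega_{t-1}\phi(\bar z_{t-1})+\omega_t\psi(z_t)\\
&\overset{①}{\le}\omega_t\big(\phi_t(z_t)+\psi(z_t)\big)+\tfrac\mu{64}\|z_t-z_{t-1}\|^2\\
&\overset{②}{\le}\omega_t\big(\phi_t(x^*)+\psi(x^*)-\langle\zeta_t,z_t-x^*\rangle\big)+\tfrac\mu{32}\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2\big)-\tfrac\mu{64}\|z_t-z_{t-1}\|^2\\
&\overset{③}{\le}\omega_t\big(\phi_t(x^*)+\psi(x^*)-\langle\zeta_t,z_{t-1}-x^*\rangle\big)+\tfrac\mu{32}\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2\big)+\tfrac{16\omega_t^2}\mu\|\zeta_t\|^2 .
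\end{aligned}$$

Step ① combines smoothness and convexity of $\phi$ with $\bar z_t-r_t=\frac{\omega_t}{\Omega_t}(z_t-z_{t-1})$ and $2L\omega_t^2/\Omega_t\le8L/K^2\le\mu/64$. Step ② is the three-point inequality for the minimizer $z_t$. Step ③ is Young's inequality.

Given the past, $\zeta_t$ has mean zero. By Lemma 2.3 and $\omega_t\le2/K$, the last term has conditional mean at most $\frac{\omega_t}{16}D_g(w,y_t)$. This is cancelled by the retraction, since

$$\alpha\phi_t(x^*)=g(y_t)+\langle\nabla g(y_t),(1-\alpha)w+\alpha x^*-y_t\rangle\le\tfrac1{16}\big(g(w)-D_g(w,y_t)\big)+\alpha g(x^*).$$

Sum over $t$, multiply by $\alpha$, add $\frac1{16}\psi(w)$, and use convexity of $\psi$. We obtain

$$\mathbb EG(w^+)\le\tfrac1{16}G(w)+\tfrac{15}{16}G(x^*)+\tfrac\mu{32}\|w-x^*\|^2 .$$

Now apply (2.1). ∎

## 5 Upper Bound: Analysis of Lookahead

Fix a $\mu$-subproblem $G$ with $\mu\le\lambda$ and minimizer $x^*$. Add a constant so that $\min G=0$.

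**Notations.**

- Let $P_y(x)=G(x)/\lambda+\frac12\|x-y\|^2$, with minimizer $x_y$ and minimum value $E(y)$.
- Let $\operatorname{err}(u,y)=P_y(u)-E(y)$, so that $\operatorname{err}(u,y)\ge\frac12\|u-x_y\|^2$.
- Let $\delta=G(w)/\lambda$, $\ A_0=\sum_{k=0}^J\mathbb E\operatorname{err}(w_k,y_k)$, and $X=2\delta+12A_0$.

The Moreau envelope $E$ is convex and $1$-smooth. It satisfies $\nabla E(y)=y-x_y$ and $0=E(x^*)\le E\le G/\lambda$.

By Lemma 4.1, each call $\mathsf{Ref}(\cdot,y)$ divides the expected value of $\operatorname{err}(\cdot,y)$ by at least $8$. It takes $O(\sqrt{L/\lambda})$ rounds. It takes $O(n)$ gradient calls, by (2.2) if $\lambda=\lambda_0$ and because $K\le23$ if $\lambda=L$.

### 5.1 Moving a Snapshot

**Lemma 5.1.** For $u,u'\in\operatorname{dom}\psi$ and all $y,y'$:

(a) $\operatorname{err}(u,y')\le2\operatorname{err}(u,y)+\|y'-y\|^2$.

(b) $\operatorname{err}\big(\frac{u+u'}2,\frac{y+y'}2\big)\le\frac12\operatorname{err}(u,y)+\frac12\operatorname{err}(u',y')+\frac12D_E(y',y)$.

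(c) $\mathsf{Grad}(u,y)$ has mean $\nabla E(y)$ and variance at most $12\operatorname{err}(u,y)$. It calls $\mathsf{Ref}$ twice in expectation.

*Proof.* (a) Convexity of $E$ gives

$$\operatorname{err}(u,y')\le\operatorname{err}(u,y)+\langle x_y-u,y'-y\rangle+\tfrac12\|y'-y\|^2.$$

Apply Young's inequality to the inner product.

(b) The function $P_y(u)$ is jointly convex in $(u,y)$, and $E(\frac{y+y'}2)\ge E(y)+\frac12\langle\nabla E(y),y'-y\rangle$.

(c) We have $\mathbb E\|w^j-x_y\|^2\le2\cdot8^{-j}\operatorname{err}(u,y)$, so the mean telescopes to $y-x_y$. The variance is at most

$$\sum_{j\ge1}2^j\,\mathbb E\|w^j-w^{j-1}\|^2\le36\sum_{j\ge1}4^{-j}\operatorname{err}(u,y)=12\operatorname{err}(u,y).\qquad∎$$

By Lemma 5.1 and induction along Algorithm 2, all iterates have finite second moments and all errors have finite means. In particular $X<\infty$.

### 5.2 The Trajectory Is Predictable

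**Lemma 5.2.** For $1\le l\le J$,

$$\sum_{k=0}^{J-l}\mathbb E\|y_k+ls_k-y_{k+l}\|^2\le100\,l^4X,\qquad\sum_{k=0}^{J-l}\mathbb ED_E(y_k+ls_k,y_k)\le108\,l^4X .$$

Moreover, $\sum_{k=0}^J\mathbb EE(y_k)\le RX$.

*Proof.* We start with linear coupling [6]. Write $g_k=\nabla E(y_k)$, and let $\mathbb E_k$ be the expectation over the $k$-th call of $\mathsf{Grad}$. Since $y_k-v_k=R(x_k-y_k)$,

$$E(y_k)\le\langle g_k,y_k-x^*\rangle\le R\big(E(x_k)-E(y_k)\big)+\tfrac1R\big(\|v_k-x^*\|^2-\mathbb E_k\|v_{k+1}-x^*\|^2\big)+\tfrac R4\mathbb E_k\|\tilde g_k\|^2 .$$

Smoothness and Lemma 5.1(c) give

$$\mathbb E_kE(x_{k+1})\le E(y_k)-\tfrac12\mathbb E_k\|\tilde g_k\|^2+12\operatorname{err}(w_k,y_k).$$

So the potential $\Pi_k=E(x_k)+\|v_k-x^*\|^2/R^2$ obeys

$$\mathbb E_k\Pi_{k+1}+\tfrac1RE(y_k)+\tfrac14\mathbb E_k\|\tilde g_k\|^2\le\Pi_k+12\operatorname{err}(w_k,y_k).$$

By (2.1), $\Pi_0\le2\delta$. Telescoping yields

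$$\sum_k\mathbb EE(y_k)\le RX,\qquad\sum_k\mathbb E\|g_k\|^2\le\sum_k\mathbb E\|\tilde g_k\|^2\le4X,\qquad\mathbb EE(x_{k+1})\le X.$$

Convexity gives $E(y_k)\le E(x_{k+1})+\langle g_k,\tilde g_k\rangle$, so also $\mathbb EE(y_k)\le5X$.

Next set $\tilde g_{-1}=0$. For $k\ge-1$ the updates give $s_{k+1}=\tau(v_{k+1}-y_k)-(1-\tau)\tilde g_k$. Subtracting consecutive identities,

$$s_{k+1}=(1-\tau)s_k+\xi_k,\qquad\xi_k=-(1-\tau)\big(\tfrac32\tilde g_k-\tilde g_{k-1}\big),\qquad s_0=0 .$$

In the $\ell^2$ norm over $k$, Young's convolution inequality gives $\tau\|s\|\le\|\xi\|\le\frac52\|\tilde g\|$. As $s_{k+1}-s_k=\xi_k-\tau s_k$, we get $\sum_{k<J}\mathbb E\|s_{k+1}-s_k\|^2\le100X$. The first claim now follows from Cauchy–Schwarz and

$$y_{k+l}-y_k-ls_k=\sum_{j=k}^{k+l-1}(k+l-j)(s_{j+1}-s_j),$$

because each $j$ occurs for at most $l$ values of $k$.

Finally, smoothness at $y_{k+l}$ and the inequality $-\langle g_k,s_k\rangle\le E(y_{k-1})-E(y_k)$ give

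$$D_E(y_k+ls_k,y_k)\le\big(E(y_{k+l})-E(y_k)\big)+\tfrac12\|g_{k+l}\|^2+\|y_k+ls_k-y_{k+l}\|^2+l\big(E(y_{k-1})-E(y_k)\big).$$

Sum over $k$ and take expectations. The first and last terms telescope, and the four terms contribute at most $5lX$, $2X$, $100l^4X$ and $l\delta$. ∎

### 5.3 Summing over Time Scales

**Lemma 5.3.** The output $w^+$ of `Lookahead` satisfies $\mathbb E\operatorname{gap}_G(w^+)\le\frac18\operatorname{gap}_G(w)$. In expectation it uses $O(n\sqrt{\lambda/\mu})$ gradient calls and $O(\sqrt{L/\mu})$ rounds.

*Proof.* There are fewer than $2J$ dyadic intervals. The expected number of calls to $\mathsf{Ref}$ is therefore $O(J)=O(\sqrt{\lambda/\mu})$, which gives the costs.

For a dyadic $I=[k,k+l]$ write $\hat y_I=y_k+ls_k$, and let $A_l=\sum_{|I|=l}\mathbb E\operatorname{err}(w_I,\hat y_I)$. Then $A_J=\operatorname{err}(w,w)\le\delta$.

Fix a dyadic length $l<J$. We bound the total expected error of the starting points $u$, using Lemma 5.2.

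- For left halves, Lemma 5.1(b) gives at most $\frac12A_0+\frac12A_{2l}+54(2l)^4X$.
- For a right half, $\hat y_I$ and $\hat y_{I'}$ predict the same iterate. So Lemma 5.1(a) gives a total of at most $2A_{2l}+200l^4X+200(2l)^4X$.

Hence $A_l\le8^{-5}(3A_{2l}+4300\,l^4X)$, and downward induction shows $A_l\le l^4X$.

One more use of Lemma 5.1(a) gives

$$A_0\le8^{-5}(\delta+2A_1+100X)\le X/36.$$

Since $X=2\delta+12A_0$, we conclude that $X\le3\delta$. Finally, $G(w_k)/\lambda\le E(y_k)+\operatorname{err}(w_k,y_k)$, so

$$\mathbb EG(w^+)/\lambda\le\frac{RX+A_0}{J+1}\le\frac{3(R+1)\delta}{J+1}\le\frac\delta8.\qquad∎$$

## 6 Upper Bound: Final Theorem

**Lemma 6.1.** In a call of $\mathsf{Step}$, let $e=h-\nabla f(w)$ and $e^+=h^+-\nabla f(w^+)$. Assume $e=0$ if $\mu<\lambda_0$. Put $\widetilde G=G+\langle e,\cdot\rangle$ and $\delta=\operatorname{gap}_{\widetilde G}(w)$. Then

$$\mathbb E\operatorname{gap}_{\widetilde G}(w^+)\le\frac\delta8,\qquad\mathbb E\|w^+-w\|^2\le\frac{5\delta}\mu,\qquad\mathbb Ee^+=e,\qquad\mathbb E\|e^+-e\|^2\le\frac{\mu\delta}{4p}.$$

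*Proof.* The first bound is Lemma 4.1 or Lemma 5.3, and the second follows from it by (2.1). If $\mu<\lambda_0$ then $e^+=e=0$.

Otherwise the update of $h$ is unbiased. Let $x^*$ minimize $\widetilde G$. Lemma 2.3 and (2.1) give

$$\mathbb EV(w^+,w)\le2\,\mathbb EV(w^+,x^*)+2V(w,x^*)\le18\mu\,\nu(\mu)\,\delta.$$

Divide by the batch size. ∎

The assumption on $e$ holds throughout `Sonya`. Indeed, the modulus never decreases, so a step with modulus below $\lambda_0$ is preceded only by steps that return exact gradients.

> **Theorem 1.** There is a universal constant $C$ such that `Sonya`, run with $T=\lceil C\bar\sigma\Delta/\varepsilon^2\rceil$, satisfies
> $$\mathbb E\operatorname{dist}\big(0,\partial F(x^{\sf out})\big)^2\le\varepsilon^2 .$$
> In expectation it uses $O(T_{\sf grad})$ gradient calls, and $O(T_{\sf round})$ rounds and proximal calls.

*Remark 6.2.* Run the method with $\varepsilon/3$, and stop it if any resource exceeds $18$ times its expected bound. By Markov's inequality, this gives worst-case budgets of the same order and success probability at least $2/3$.

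*Proof of Theorem 1.* **Phase one.** Let $e_k=h_k-\nabla f(x_k)$, and let $\delta_k$ be the gap of $x_k$ for $G_k+\langle e_k,\cdot\rangle$. Lemma 6.1 and the inequality $\langle e_k,z\rangle+\frac\mu2\|z\|^2\ge-\|e_k\|^2/(2\mu)$ give

$$\mathbb EF(x_{k+1})\le\mathbb E\Big[F(x_k)-\tfrac78\delta_k+\tfrac1{2\mu}\|e_k\|^2\Big].$$

By induction on $k$, all these expectations are finite. Between resets, $e_k$ is a martingale that starts at zero and runs for fewer than $p$ steps. Thus $\sum_k\mathbb E\|e_k\|^2\le\frac\mu4\sum_k\mathbb E\delta_k$. Telescoping gives $\sum_k\mathbb E\delta_k\le\frac43\Delta$.

Put $\beta^2=\frac{4\mu\Delta}{3T}$. For the random index $k$ we then have $\mu\,\mathbb E\delta_k\le\beta^2$ and $\mathbb E\|e_k\|^2\le\beta^2$.

**Phase two.** Let $e'_s=h'_s-\nabla f(u_s)$, $\widetilde H_s=H_s+\langle e'_s,\cdot\rangle$ and $\delta'_s=\operatorname{gap}_{\widetilde H_s}(u_s)$. Each $\widetilde H_s$ is a $\mu_s$-subproblem. Completing the square gives

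$$\delta'_{s+1}\le\operatorname{gap}_{\widetilde H_s}(u_{s+1})+\frac{\|e'_{s+1}-e'_s\|^2}{2\mu_s}.$$

By Lemma 6.1, $\mathbb E\delta'_{s+1}\le\frac14\mathbb E\delta'_s$, and so $\mu_s\mathbb E\delta'_s\le2^{-s}\beta^2$.

Write $u_{S+1}=x^{\sf out}$. The final step is an exact proximal gradient step on $\widetilde H_S$. Hence $2L\|u_{S+1}-u_S\|^2\le\delta'_S$, and some $\xi\in\partial\widetilde H_S(x^{\sf out})$ has $\|\xi\|\le8L\|u_{S+1}-u_S\|$.

Let $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. Using Lemma 6.1 and $L\le\mu_S\le2L$, we get

$$\mu_s\|u_{s+1}-u_s\|_{\rm rms}\le\sqrt5\cdot2^{-s/2}\beta\quad(s\le S),\qquad\|e'_S\|_{\rm rms}=O(\beta),\qquad\|\xi\|_{\rm rms}=O(\beta).$$

Removing the linear term and the regularizers from $\xi$ shows that $\partial F(x^{\sf out})$ contains

$$\xi-e'_S-(\sigma+\mu)(x^{\sf out}-u_0)-\sum_{s<S}\mu_s(x^{\sf out}-u_{s+1})=\xi-e'_S-\sum_{s\le S}(\sigma+\mu_s)(u_{s+1}-u_s).$$

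Since $\sigma\le\mu_s$, this vector has rms norm $O(\beta)$. That is at most $\varepsilon$ for large $C$.

**Costs.** We have $T=O(\mu\Delta/\varepsilon^2)$. The number of rounds is

$$O\Big(T\sqrt{L/\mu}+\sum_s\sqrt{L/\mu_s}\Big)=O(T_{\sf round}),$$

and this also bounds the proximal calls.

In phase two, the steps with $\mu_s\ge\lambda_0$ use $O(n)$ gradient calls in total, by (2.2). The remaining gradient calls depend on $\mu$.

- If $\mu<\lambda_0$, then $\mu\le\lambda$. The calls number $O\big(Tn\sqrt{\lambda/\mu}+\sum_sn\sqrt{\lambda/\mu_s}\big)=O(n\sqrt{\lambda\mu}\,\Delta/\varepsilon^2)$.
- If $\mu\ge\lambda_0$, then $\lambda=\lambda_0$ and $\nu(\mu)\le n$. Phase one costs $n\lceil T/p\rceil+O(Tp\,\nu(\mu))=O(n+T\sqrt{n\nu(\mu)})$. If $\mu=\varepsilon^2/\Delta$, this is $O(n)$. Otherwise $\mu=\sigma\le\ell_2$, so $\nu(\mu)\le2\ell_1\ell_2/\mu^2$ and the cost is $O(n+n\lambda\Delta/\varepsilon^2)$.

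Both cases give $O(T_{\sf grad})$. ∎

## 7 Lower Bound: A Chain of Coloured Trees

In Sections 7 and 8 we reuse letters that were local to the algorithms. Fix integers $m,N,T\ge1$, and write $\|x\|_+=\sqrt{1+\|x\|^2}$.

### 7.1 One Tree

Let $\mathcal T$ be the tree of words over $[m]$ of lengths $0,\dots,3N-1$. The *level* of a word is its length, and the edge $(v,vi)$ has *colour* $i$. Attach orthonormal vectors $u_v\in\mathbb R^{d_0}$ to the vertices, and define

$$\mathbf B=\frac1{\sqrt m}\sum_{(v,vi)}\big(u_vu_{vi}^\top+u_{vi}u_v^\top\big),\qquad\mathbf M=4N^2(2I-\mathbf B),$$

$$\mathbf e_l=m^{-l/2}\sum_{|v|=l}u_v,\qquad p=\frac1{\sqrt N}\sum_{l<N}\mathbf e_l,\qquad q=\frac1{\sqrt N}\sum_{l\ge2N}\mathbf e_l .$$

**Lemma 7.1.** We have $\|\mathbf B\|\le2-\frac1{4N^2}$, and hence $\mathbf M\succeq I$. The vector $z=\mathbf M^{-1}q$ satisfies $\|z\|\le1$, $\langle z,p\rangle\ge\frac1{48}$ and $\langle z,q\rangle\ge\frac1{48}\|z\|$.

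*Proof.* We have $\mathbf B\mathbf e_l=\mathbf e_{l-1}+\mathbf e_{l+1}$, where $\mathbf e_{-1}=\mathbf e_{3N}=0$. So $\sum_l\sin\frac{\pi(l+1)}{3N+1}\,\mathbf e_l$ is an eigenvector with positive coefficients. By Perron–Frobenius,

$$\|\mathbf B\|=2\cos\frac\pi{3N+1}\le2-\frac4{(3N+1)^2}\le2-\frac1{4N^2}.$$

The explicit inverse of the second-difference matrix gives

$$\langle z,p\rangle=\frac1{4N^3}\sum_{j=1}^N\sum_{l=2N+1}^{3N}\frac{j(3N+1-l)}{3N+1}=\frac{(N+1)^2}{16N(3N+1)}\ge\frac1{48}.$$

Therefore $\|z\|\ge\frac1{48}$, and $\langle z,q\rangle=z^\top\mathbf Mz\ge\|z\|^2\ge\frac1{48}\|z\|$. ∎

For an edge $e=(v,vi)$ let $b_e(x)=\langle u_v,x\rangle\langle u_{vi},x\rangle$. We need to switch this term off when both factors are tiny, without damaging convexity.

**Lemma 7.2.** For every $\eta>0$ there are a number $\gamma>0$, independent of $d_0$, and a function $\chi_e(x)\in[0,1]$ of $\langle u_v,x\rangle$, $\langle u_{vi},x\rangle$ and $\|x\|$, such that $\beta_e=\chi_eb_e$ is smooth and:

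- $\|\nabla\beta_e-\nabla b_e\|\le\eta\|x\|_+$ and $\|\nabla^2\beta_e-\chi_e\nabla^2b_e\|\le\eta$;
- $\beta_e$ vanishes near every $x$ with $|\langle u_v,x\rangle|,\,|\langle u_{vi},x\rangle|\le3\gamma\|x\|_+$.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $r^2=\langle u_v,x\rangle^2+\langle u_{vi},x\rangle^2$. For $\Lambda\ge1$ put

$$\chi_e=\chi\big(\Lambda^{-1}\log(r^2/\|x\|_+^2)\big),$$

with $\chi_e=0$ where $r=0$.

Since $r\le\|x\|_+$, we have $\|\nabla\chi_e\|=O(\frac1{\Lambda r})$ and $\|\nabla^2\chi_e\|=O(\frac1{\Lambda r^2})$. Also $|b_e|\le r^2$ and $\|\nabla b_e\|=r$. So the Hessian error is $O(1/\Lambda)$. The gradient error is $O(r)$, and it is zero unless $r\le\exp(-\Lambda/2)\|x\|_+$. Take $\Lambda$ large and $\gamma\le\exp(-\Lambda)/5$. ∎

Set $\eta_0=\frac1{2400}$ and use Lemma 7.2 with $\eta=\eta_0/(4N^2|\mathcal T|)$. Define

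$$Q^i(x)=4N^2\Big(\|x\|^2-\sqrt m\sum_{e\text{ of colour }i}\beta_e(x)\Big),\qquad Q=\frac1m\sum_{i=1}^mQ^i .$$

Multiplying the entries of a nonnegative matrix by numbers in $[0,1]$ cannot increase its norm. Also, the edges of one colour form disjoint paths. Lemmas 7.1 and 7.2 therefore give

$$Q(x)\ge\tfrac12\|x\|^2,\quad0\preceq\nabla^2Q\preceq17N^2I,\quad\|\nabla^2Q^i\|\le17N^2\sqrt m,\quad\|\nabla Q(x)-\mathbf Mx\|\le\eta_0\|x\|_+ .\tag{7.1}$$

### 7.2 Linking the Trees

Let $\theta=\frac1{800}$, and fix two smooth nondecreasing functions.

- $\Psi$ is $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$, with $\Psi'\le2/\theta$.
- $\Phi(t)=t+4$ on $[-3,3]$, $\Phi'\le1$, and $\Phi'=0$ outside $[-4,4]$. Thus $0\le\Phi\le8$.

Take $T$ blocks $x=(x_1,\dots,x_T)$, each with its own tree and vectors. Put $c_j=\langle q_j,x_j\rangle/\|x_j\|_+$ and

$$H(x)=-\langle p_1,x_1\rangle-\sum_{j=2}^T\Psi(c_{j-1})\,\Phi(\langle p_j,x_j\rangle),\qquad g_i(x)=\sum_{j=1}^TQ_j^i(x_j)+H(x),\qquad g=\frac1m\sum_ig_i .$$

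Each term of $H$ has a universally bounded Hessian, and each block occurs in at most two terms. So $\|\nabla^2H\|\le C_0$ for a universal $C_0$. With $C_1=C_0+17$, (7.1) gives

$$-C_0I\preceq\nabla^2g\preceq C_1N^2I,\qquad\|\nabla^2g_i\|\le C_1N^2\sqrt m,\qquad g(0)-\inf g\le8T.\tag{7.2}$$

If $T=1$, then $H$ is linear and $g$ is convex.

**Lemma 7.3.** If $c_T<2\theta$, then $\|\nabla g(x)\|>\frac1{200}$. The same holds for $g+\eta_0\|\cdot\|^2$.

*Proof.* Suppose the gradient has norm at most $\frac1{200}$. Let $j$ be the first index with $c_j<2\theta$. Work in block $j$, drop the subscript, and put $s=\|x\|_+$. The preceding gate, if there is one, equals $1$. So (7.1) gives

$$\mathbf Mx=ap+a'\nabla c+\xi,\qquad\nabla c=\frac qs-\frac{cx}{s^2},\qquad\|\xi\|\le\frac1{200}+\frac s{800}.$$

Here $a\in[0,1]$, and $a=1$ if $\|x\|\le3$. Also $0\le a'\le16/\theta$, and $a'=0$ unless $c\in[\theta,2\theta]$.

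Take the inner product with $x$. Since $\langle x,\nabla c\rangle=c/s^2$,

$$\|x\|^2\le\|x\|+\frac{32}{s^2}+\|x\|\Big(\frac1{200}+\frac s{800}\Big).$$

This forces $\|x\|<3$. Therefore $a=1$, $s<4$ and $\|\xi\|\le\frac1{100}$.

Now take the inner product with $z$. If $a'>0$, Lemma 7.1 gives $\langle z,\nabla c\rangle\ge(\langle z,q\rangle-2\theta\|z\|)/s\ge0$. Hence

$$\langle q,x\rangle\ge\tfrac1{48}-\tfrac1{100}>\tfrac1{100}.$$

So $c>\frac1{400}=2\theta$, a contradiction. ∎

### 7.3 The Trees Are Explored Slowly

Take $k$ copies $g^1,\dots,g^k$ on separate variables. In every block of every copy, draw the orthonormal family independently and uniformly. A query $(a,i,x)$ returns the value and gradient of $g_i^a$ at $x$. Set

$$W=\max\{1,\lfloor\theta^2Nm/12\rfloor\}.$$

**Lemma 7.4.** Fix a finite bound on the total number of queries, and let $d_0$ be large enough. For any randomized algorithm, with probability at least $3/4$, the output has $c_T<\theta$ in every copy that received at most $TW$ queries.

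*Proof.* **An idealized game.** Split the queries to each copy into consecutive *windows* of length $W$. When window $j\le T$ starts, *expose* all vertices of the blocks before $j$, and levels $0,\dots,N-1$ of block $j$. Handle a query $(a,i,x)$ in window $j$ as follows.

1. Delete from $g_i^a$ all edge terms whose parent is unexposed, and the terms of $H$ with index above $j$.
2. Expose the children of the retained edges.
3. Answer using the resulting function.

When window $T+1$ starts, expose the whole copy and answer truthfully from then on. The exposed vertices are always closed under taking prefixes, and every answer depends only on exposed vectors.

**Few deep vertices are exposed.** We claim that, up to the end of window $j$, the projection of $q_j$ on the exposed vectors has norm at most $\theta/2$.

If $W=1$, no vertex of level $2N$ is exposed. Otherwise, a word of length $2N-1$ is exposed only if its last $N$ letters form a subsequence of the colours queried in window $j$. The fraction of such words is at most

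$$\binom WNm^{-N}\le\Big(\frac{3W}{Nm}\Big)^N\le\frac{\theta^2}4 .$$

By prefix closure, this bound holds at all deeper levels too. The squared norm of the projection is the average of these fractions over the last $N$ levels. This proves the claim.

**Unexposed vectors are not guessed.** Call a query or output *good* if $|\langle u_v,x_j\rangle|\le\gamma\|x_j\|_+$ for every block $j$ and every vertex $v$ of that block that is unexposed when the point is chosen.

Condition on the algorithm's seed and on the vectors exposed so far. These determine the transcript, the next point, and the vertices to be exposed next. By induction, the unexposed vectors of each block remain a uniform orthonormal family in the complement of the exposed ones. Each therefore has

$$\mathbb E\langle u_v,x_j\rangle^2\le\frac{\|x_j\|^2}{d_0-|\mathcal T|}.$$

For large $d_0$, Markov's inequality and a union bound show that all points are good with probability at least $3/4$.

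**The two games agree.** Decrease $\gamma$ so that $\gamma\sqrt{|\mathcal T|}<\theta/2$. At a good point in window $j$, every $j'\ge j$ has

$$c_{j'}\le\theta/2+\gamma\sqrt{|\mathcal T|}<\theta.$$

So the deleted terms of $H$ vanish near that point. The deleted edge terms vanish there by Lemma 7.2. When all points are good, the real and idealized runs thus coincide, and the same estimate bounds $c_T$ at the output. ∎

## 8 Lower Bound: Final Theorem

> **Theorem 2.** There is a universal $c>0$ with the following property. Let the parameters be as in Section 2, with $\varepsilon^2\le cL\Delta$. Consider a randomized algorithm whose total number of calls has a finite bound independent of the dimension. Suppose that on every instance it finds an $\varepsilon$-stationary point with probability at least $2/3$. Then in the worst case it uses
>
> (a) at least $c\,T_{\sf grad}$ gradient calls,
>
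> (b) at least $c\,T_{\sf round}$ rounds, and
>
> (c) at least $c\,T_{\sf round}$ proximal calls.
>
> Parts (a) and (b) hold already for $\psi\equiv0$.

All instances below start at $x^\varnothing=0$.

### 8.1 Gradient Calls

*Proof of Theorem 2(a).* **The additive term.** In one dimension let $f_i=\frac L2x^2$. Add $\pm n\sqrt{2L\Delta}\,x$, with a uniform sign, to one uniformly chosen component. The initial gap is $\Delta$, and the two signs have disjoint sets of $\varepsilon$-stationary points. With $t$ calls the success probability is at most $\frac12+\frac t{2n}$, so $t\ge n/3$.

Put $\kappa_0=10^6\varepsilon^2/\Delta$. If $\lambda<72C_1\kappa_0$, then $T_{\sf grad}=O(n)$ and we are done. Assume the opposite.

**Scaling.** Set

$$\kappa=\max\Big\{\kappa_0,\frac{\min\{\sigma,\lambda\}}{72C_1}\Big\},\qquad N=\Big\lfloor\sqrt{\frac\lambda{8C_1\kappa}}\Big\rfloor\ge3,\qquad T=\Big\lfloor\frac\kappa{\kappa_0}\Big\rfloor,\qquad\lambda'=C_1N^2\kappa\le\frac\lambda8 .$$

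Since $\kappa=\Omega(\min\{\bar\sigma,\lambda\})$,

$$NT=\Omega\big(\min\{\lambda,\sqrt{\lambda\bar\sigma}\}\,\Delta/\varepsilon^2\big).\tag{8.1}$$

Let $m\in[n]$ and $t\in\mathbb R$ be chosen below. Put $k=\lfloor n/m\rfloor$ and $r=300\varepsilon/(\kappa\sqrt k)$. On $x=(x^1,\dots,x^k)$ define $km$ components

$$f_{a,i}(x)=\frac nm\,\kappa r^2\,g_i^a(x^a/r)+\frac t2\Big(\|x^a\|^2-\frac mn\|x\|^2\Big).$$

Let the other $n-km$ components equal $-\frac{tm}{2n}\|x\|^2$. The terms containing $t$ cancel in the sum, so

$$f(x)=\kappa r^2\sum_ag^a(x^a/r).$$

By (7.2), $\|\nabla^2f\|\le\lambda'\le L$, and the initial gap is at most $8kT\kappa r^2\le\Delta$. If $\kappa=\kappa_0$, then $T=1$ and $f$ is convex. Otherwise $C_0\kappa\le\sigma$. In both cases $\nabla^2f\succeq-\sigma'I$, where $\sigma'=\min\{\sigma,\lambda'\}$.

**Curvature of the components.** The first term of $f_{a,i}$ acts only on $x^a$ and has Hessian norm at most $h=n\lambda'/\sqrt m$. There are three cases.

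- *$\ell_2\le\ell_1/n$.* Here $\lambda\le2\ell_1/n$. Take $m=1$, so that the first term has curvature in $[-n\sigma',n\lambda']$. With $t=n\sigma'$, all components have curvature in $[-\sigma',2n\lambda']\subseteq[-\ell_2,\ell_1]$.
- *$\ell_2\ge n\ell_1$.* Take $m=1$ and $t=-h$. The curvature lies in $[-2n\lambda',\lambda']\subseteq[-\ell_2,\ell_1]$, since $\lambda'\le\ell_1/8$.
- *Otherwise.* Here $\lambda\le2\sqrt{\ell_1\ell_2/n}$. Let $\ell_-$ and $\ell_+$ be the smaller and the larger of $\ell_1,\ell_2$. Take $m=\lfloor n\ell_-/\ell_+\rfloor\ge n\ell_-/(2\ell_+)$. Then $2h\le\ell_+$ and $hm/n\le\ell_-$. If $\ell_1\ge\ell_2$, choose $t=h$, which gives curvature in $[-hm/n,2h]$. If $\ell_1<\ell_2$, choose $t=-h$, which gives $[-2h,hm/n]$.

The instance is therefore admissible.

**Counting.** One gradient call can be simulated by at most one query to one copy. If there are at most $kTW/2$ calls, then at least $k/2$ copies receive at most $TW$ queries. By Lemmas 7.3 and 7.4, with probability at least $3/4$ the output has

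$$\|\nabla f\|>\frac{\kappa r\sqrt{k/2}}{200}>\varepsilon.$$

So on some fixed instance the algorithm succeeds with probability at most $1/4$. Since $km\ge n/2$, we have $kTW=\Omega(nNT)$, and (8.1) completes the proof. ∎

### 8.2 Rounds and Proximal Calls

For the remaining parts, use the scaling of Section 8.1 with $L$ in place of $\lambda$, and take $m=k=1$. The condition $L\ge72C_1\kappa_0$ holds for small $c$. Then (8.1) reads $NT=\Omega(T_{\sf round})$.

*Proof of Theorem 2(b).* Let every component equal $\kappa r^2g(x/r)$. This function is $(L,\sigma)$-smooth, so the instance is admissible.

In Lemma 7.4, treat a whole round as one query consisting of many points. All these points are chosen before any of them is answered, and all are answered with the same truncated function. The proof is unchanged, with the union bound taken over all points. Hence more than $TW=\Omega(NT)$ rounds are needed. ∎

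*Proof of Theorem 2(c).* Each tree is now a path. Split its edges alternately into two matchings $\mathcal E_0$ and $\mathcal E_1$, and define

$$Q^{[l]}(x)=\big(2N^2+\tfrac{\eta_0}2\big)\|x\|^2-4N^2\sum_{e\in\mathcal E_l}\beta_e(x),\qquad l=0,1 .$$

By Lemma 7.2, $0\preceq\nabla^2Q^{[l]}\preceq9N^2I$. This stays true after deleting any set of edges.

Before scaling, take $\psi=\sum_jQ_j^{[1]}$ and $f_1=\dots=f_n=\sum_jQ_j^{[0]}+H$. Then $F=g+\eta_0\|\cdot\|^2$. After scaling the instance is admissible, and Lemma 7.3 applies.

Play the idealized game of Lemma 7.4, where gradient calls use the edges of $\mathcal E_0$ and proximal calls use those of $\mathcal E_1$. Let $W'=\lfloor(N-1)/2\rfloor\ge N/4$. Start window $j+1$ at proximal call number $jW'+1$.

Each proximal call advances the exposed part of the current path by at most one level. So does each maximal run of gradient calls. A window therefore advances it by at most $2W'+1\le N$ levels, and level $2N$ is not reached.

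It remains to check that a proximal call at a good point is answered correctly. The proximal problem separates over blocks. In one block, let $Q'$ be the truncation of $Q^{[1]}$ and let $y=\mathsf{Prox}_{Q',t}(x)$, so that $x=y+t\nabla Q'(y)$. Since $\nabla Q'(0)=0$,

$$\|x\|_+\le(1+9N^2t)\|y\|_+ .$$

Let $u$ be the vector at an endpoint of a deleted edge. Because $\mathcal E_1$ is a matching, $u$ is orthogonal to the vectors of all retained edges. So $Q'$ is even in the coordinate along $u$, and $u^\top\nabla^2Q'u\ge4N^2$. It follows that

$$|\langle u,y\rangle|\le\frac{|\langle u,x\rangle|}{1+4N^2t}\le3\gamma\|y\|_+ .$$

By Lemma 7.2 the deleted terms vanish near $y$. Thus $y$ is also the proximal point of $Q^{[1]}$.

The rest of the proof of Lemma 7.4 now applies, and more than $TW'=\Omega(NT)$ proximal calls are needed. ∎
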